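# The Effective Number of Tests for Meaningful Alignments: a Lower Bound and a Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Desolneux, Moisan and Morel call a segment of length $l$ in an $N\times N$ image meaningful when a binomial tail falls below a threshold $w(l)$. Their thresholds come from a union bound over about $N^4$ segments. We determine how far the thresholds can be relaxed if one only asks that a noise image be unlikely to contain any detection. Segments are digitized by rounding and sampled every other pixel, the precision is fixed, and $N$ is large.

For all thresholds at most $1/N$ and every stationary 1-dependent field of uniform directions, we prove a lower bound on the false alarm probability. It shows that the union bound is sharp, up to a constant, for $l\le\ln^2(1/w(l))$. For thresholds satisfying a doubling condition, we prove a matching upper bound at all lengths. For independent directions, the smallest binomial tail in the image, multiplied by $N^2\ln^5N$, converges to an exponential law. Its rate lies between 128 and 256 and does not depend on the precision.

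## 1 Introduction

The alignment detector of Desolneux, Moisan and Morel [3], [4] counts the points of a segment whose direction agrees with that of the segment. A segment of length $l$ is kept if so large a count has probability at most $w(l)$ in noise. With $m(l)$ the number of segments of length $l$, the thresholds must satisfy

$$\sum_l m(l)\,w(l)\le\varepsilon. \tag{1}$$

The authors choose $w(l)=\varepsilon/N^4$, and leave open how thresholds should be fixed [4, Section 2.2]. They work with the expected number of detections because overlapping segments are strongly dependent.

Condition (1) is the natural way to control this expectation. In its simplest form, however, the Helmholtz principle only asks that nothing be seen in noise. The relevant quantity is then the probability of at least one detection. How much does (1) lose for this probability?

The answer depends on the length. Write $w$ for the level actually attained at length $l$. Roughly speaking, a segment should be counted as

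$$\min\Big(1,\ \frac{\ln^4(1/w)}{l^2}\Big)\quad\text{tests.}$$

The corrected version of (1) is necessary for all thresholds below $1/N$, and sufficient for doubling ones, up to constants (Theorems 1 and 2). For uniform thresholds, $N^4$ can thus be replaced by a multiple of $N^2\ln^5N$, and by nothing of smaller order. For independent directions we identify the constant (Theorem 3). The proof also shows that uniform thresholds spread the risk evenly over the octaves of length, although the sum (1) is dominated by the longest segments.

Let us situate these results. Grompone von Gioi and Jakubowicz [6] studied a different loss in (1), due to the discreteness of the binomial law. The closest result is that of Arias-Castro, Donoho and Huo [1]. For bright segments in Gaussian noise they found the detection level to first order, which amounts to $N^{2+o(1)}$ tests. This identifies the exponent 2, but does not give the order of the false alarm probability.

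Limit laws for Gaussian scans are known for intervals (Siegmund and Venkatraman [13]) and for axis-parallel boxes (Kabluchko [10], Sharpnack and Arias-Castro [12]). Scale-dependent thresholds for intervals were studied by Dümbgen and Spokoiny [5]. We know of no limit law, and of no converse to (1), for segments of free orientation.

Such segments raise a specific difficulty. They are one pixel wide, so their overlaps depend on the Diophantine properties of their slopes at every scale. This is the origin of the transition at $l=\ln^2(1/w)$. Our other tools are classical: the second moment method, chaining in the manner of Talagrand [14], and, as in [10] and [12], the theorem of Chan and Lai [2] on Gaussian fields.

Section 2 fixes the model and Section 3 studies pairs of segments. Section 4 gives the sufficient and the necessary condition, and Section 5 the exact asymptotics. Section 6 draws the consequences for the choice of thresholds.

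## 2 Definition of the false alarm probability

### 2.1 Digital segments in noise

We fix a precision $0<p<1/2$. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $p$ and on parameters declared fixed. We write $a\asymp b$ for $cb\le a\le Cb$.

**Definition 1 (background model)** *A background model is a stationary field $(\theta_z)_{z\in\mathbb Z^2}$ of directions, each uniform on the circle, whose restrictions to any two sets at sup-distance at least 2 are independent.*

Independent directions are one example. Another is the field computed from Gaussian white noise by the $2\times2$ scheme of [4].

A *segment* $S$ is an ordered pair $(x,y)$ of distinct pixels. It is a segment of the image if $x,y\in\{0,\dots,N-1\}^2$. With $d=\|y-x\|_\infty$, its *length* is $l_S=\lfloor d/2\rfloor+1$. Its *pixels* are the points

$$x+2i\,(y-x)/d,\qquad 0\le i<l_S,$$

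with each coordinate rounded by $t\mapsto\lfloor t+1/2\rfloor$. This is the sampling at distance 2 of [4], with an explicit digitization.

A pixel $z$ of $S$ is *aligned* if $\theta_z$ is within $\pi p$ of the direction of $y-x$. The number $k_S$ of aligned pixels is binomial with parameters $l_S$ and $p$. Let $P(k,l)$ be the probability that such a variable, for length $l$, is at least $k$. We set

$$P(S)=P(k_S,l_S),\qquad U_S=k_S-p\,l_S .$$

### 2.2 Detection thresholds

Given positive thresholds $w(l)$, a segment is *meaningful* if $P(S)\le w(l_S)$. Let $k(l)$ be the least integer with $P(k(l),l)\le w(l)$. The level actually attained is $\hat w(l)=P(k(l),l)$, and we write $\lambda(l)=\ln(1/\hat w(l))$.

**Definition 2 (false alarm probability, corrected count)** *We denote by $FA(w)$ the probability that the image contains a meaningful segment. The corrected count is*

$$\mu(w)=\sum_{l:\ \hat w(l)>0} m(l)\,\hat w(l)\,\min\Big(1,\frac{\lambda(l)^4}{l^2}\Big).$$

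Without its last factor, this sum would be the expected number of meaningful segments.

### 2.3 Classes and cells

We sort segments into eight *classes*. A class is given by the dominant coordinate of $y-x$ (the first one in case of a tie), its sign, and the parity of the same coordinate of $x$. By symmetry we only describe the case $y_1-x_1=d$.

Let $f_S$ be the affine function whose graph passes through $x$ and $y$, and let $\sigma\in[-1,1]$ be its slope. The pixels of $S$ are the points $(t,\lfloor f_S(t)+1/2\rfloor)$, where $t\in[x_1,y_1]$ has the parity of the class. Within a class, "column" always means a column of that parity. Distinct columns are mutually independent.

Let $D$ be a power of 2 and let $i_1,i_2,i_3$ be integers. Relative to these data, the *coordinates* of $S$ are

$$s=\big(x_1/D-i_1,\ \ y_1/D-i_1,\ \ f_S(i_1D)-i_2,\ \ D\sigma-i_3\big).$$

The corresponding *cell of scale $D$* consists of the segments of the class whose coordinates lie in

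$$K=\{s:\ 0\le s_1,s_3,s_4<1,\ \ 1\le s_2-s_1<2\}.$$

The cells partition the set of segments. The segments of a cell have lengths in $(D/2,D]$. They lie in a strip of $O(D)$ pixels, so there are $O(D^2)$ of them, and their directions differ by $O(1/D)$. At each scale, $O(N^2)$ cells contain a segment of the image.

## 3 Properties of pairs of segments

### 3.1 The binomial tail

Let $F_l(x)=\mathbb P[U_S\ge x]$ for a segment of length $l$.

**Lemma 1** *There is $\tau_0>0$ such that the following holds, uniformly for $p$ in a compact subset of $(0,1)$. Let $x\ge0$ satisfy $F_l(x)>0$, and let $\tau=x/l$.*

1. *One has $2x^2/l\le-\ln F_l(x)\le C(1+x^2/l)$.*
2. *For $y\ge0$, one has $F_l(x+y)\le Ce^{-c\tau y}F_l(x)$.*
3. *Fix $A$. If $\sqrt l\le x\le\tau_0l$ and $|l'-l|\le\min(l/2,A\tau^{-2})$, then $F_{l'}(x-y)\le Ce^{C\tau|y|}F_l(x)$ for all real $y$.*
4. *If $\Lambda=\ln(1/w(l))\ge C$ and $l\ge C\Lambda$, then $k(l)-pl\asymp\sqrt{l\Lambda}$ and $\hat w(l)\ge c\,w(l)$.*

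**Proof :** Let $b_k$ be the binomial probabilities. For $k\ge pl+x$,

$$\frac{b_{k+1}}{b_k}=\frac{(l-k)p}{(k+1)(1-p)}\le\frac p{p+\tau}\le e^{-c\tau},$$

which gives item 2.

Suppose that $\sqrt l/4\le x\le4\tau_0l$, with $\tau_0$ small. The same ratio is then at least $1-C\tau$ for the first $\lceil1/\tau\rceil$ terms of the tail. So the tail is comparable to $1/\tau$ times its first term, and Stirling's formula gives

$$F_l(x)\asymp\frac{\sqrt l}{x}\,e^{-\Psi(x,l)}. \tag{2}$$

Here $\Psi(x,l)$ is $l$ times the relative entropy of the Bernoulli law of parameter $p+x/l$ with respect to that of parameter $p$. In this range $\Psi=O(x^2/l)$, $\partial_x\Psi=O(\tau)$ and $\partial_l\Psi=O(\tau^2)$.

The left inequality of item 1 is Hoeffding's [8]. The right one follows from (2) and monotonicity, or from $F_l(x)\ge p^l$ when $x>\tau_0l$ or $l$ is bounded.

Item 3 follows from (2) for $0\le y\le x/2$, and then by monotonicity for $y<0$. For $y>x/2$, item 1 shows that its right side exceeds 1.

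For item 4, let $x=k(l)-pl$, so that $F_l(x)\le w(l)<F_l(x-1)$. Item 1 gives first $x\le1+\sqrt{l\Lambda/2}\le\tau_0l$, and then $x\ge c\sqrt{l\Lambda}$. We conclude by item 3 with $y=1$. □

### 3.2 Simultaneous detections

In this subsection, either $S$ and $T$ belong to the same class, or the directions are independent. Write their alignment indicators as $(X_t)_{t\in I}$ and $(Y_t)_{t\in J}$, where $t$ is a column in the first case and a pixel in the second. The groups of variables attached to different indices are mutually independent.

Let $\rho_t$ be the correlation of $X_t$ and $Y_t$, with $\rho_t=0$ outside $I\cap J$. Set $l=l_S$, $l'=l_T$ and $R=\sum_t\rho_t$. The correlation of $U_S$ and $U_T$ is $\rho(S,T)=R/\sqrt{ll'}$. Since $R\le\min(l,l')$, we have for $\delta\le1$

$$\rho(S,T)\ge1-\delta\quad\Longrightarrow\quad R\ge(1-\delta)^2\max(l,l'). \tag{3}$$

Let $n$ be the number of indices for which $X_t$ and $Y_t$ are dependent. Given a large number $\Lambda$, we say that $S$ and $T$ are *linked* if $n>\max(l,l')/\Lambda^2$.

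**Lemma 2** *Let $\Lambda\ge C$, and suppose that the events $A=\{U_S\ge a\}$ and $B=\{U_T\ge b\}$ have probabilities in $[e^{-10\Lambda},e^{-\Lambda}]$. Then*

$$\mathbb P[A\cap B]\le C\,(\mathbb P[A]+\mathbb P[B])\,e^{-c(1-\rho(S,T))\Lambda}. \tag{4}$$

*If $S$ and $T$ are not linked, then also*

$$\mathbb P[A\cap B]\le C\,\mathbb P[A]\,\mathbb P[B]. \tag{5}$$

**Proof :** By Lemma 1, $a,b>0$ and $a^2/l\asymp b^2/l'\asymp\Lambda$. Write $\rho=\rho(S,T)$ and $\delta=\min(1,1-\rho)$. For (4) we may assume $\delta>0$.

The numbers $Ra/(lb)$ and $Rb/(l'a)$ have the sign of $\rho$, and their product is $\rho^2$. Exchanging $S$ and $T$ if necessary, we may therefore assume that $Ra/l\le(1-\delta)b$. By item 2 of Lemma 1,

$$\mathbb P[U_S>(1+\delta/2)a]\le C\,\mathbb P[A]\,e^{-c\delta\Lambda}.$$

Now condition on $U_S=u$, where $a\le u\le(1+\delta/2)a$. Then $Ru/l\le(1-\delta/2)b$. So $B$ forces one of

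$$V_1=U_T-\sum_{t\in I}\rho_t(X_t-p),\qquad V_2=\sum_{t\in I}\rho_t(X_t-p)-\frac{Ru}l$$

to be at least $\delta b/4$.

Given $X$, the variable $V_1$ is a sum of independent, centered, bounded terms. Its variance is at most $C\sum_J(1-\rho_t^2)\le C(l'-R)$.

The variable $V_2$ is the centered sum of a sample drawn without replacement from $(\rho_t)_{t\in I}$. By [8, Theorem 4], its exponential moments are at most those of a sample drawn with replacement. The variance of the latter is at most

$$\min\Big(\sum_I\rho_t^2,\ \sum_I(1-\rho_t)^2\Big)\le\min\big(l',\,2(l-R)\big).$$

Both variances are $O(\delta l')$. This is clear for $\delta\ge1/2$, and follows from (3) otherwise. Since $b\le l'$, Bernstein's inequality bounds the conditional probability of $B$ by $2\exp(-c\delta b^2/l')$. This proves (4).

For (5), assume $l'\ge l$. If $n=0$, the events are independent. Otherwise $l'\ge\Lambda^2$, and $\tau=b/l'$ satisfies $\tau\le\tau_0$ and $n\tau^2\le C/\Lambda$. Let $\xi$ be the sum of the $Y_t-p$ over the $n$ dependent indices. Then $U_T-\xi$ is independent of $(X,\xi)$. Item 3 of Lemma 1 and Hölder's inequality give

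$$\mathbb P[A\cap B]\le C\,\mathbb P[B]\ \mathbb E\big[1_Ae^{C\tau|\xi|}\big]\le C\,\mathbb P[B]\,\mathbb P[A]^{1-1/\Lambda}\big(2e^{C\Lambda^2\tau^2n}\big)^{1/\Lambda}.$$

The last factor is bounded, and so is $\mathbb P[A]^{-1/\Lambda}$. □

**Lemma 3** *If $S$ and $T$ are linked, then $\Lambda^{-2}\le l'/l\le\Lambda^2$, and their lines make an angle $O(\Lambda^2/l')$. Moreover $T$ lies in a rectangle around $S$, of length $C\Lambda^2l$ and width $C\Lambda^2$, which does not depend on $T$.*

**Proof :** The first claim holds because $n\le\min(l,l')$. The segment $T$ has $n$ pixels equal or adjacent to pixels of $S$, so the angle is $O(1/n)$. Hence $T$ stays within $O(l'/n)=O(\Lambda^2)$ of the line of $S$, and within $O(l')$ of $S$ itself. □

### 3.3 Slopes

**Lemma 4**

1. *If $v/q$ is a reduced fraction and $|\alpha-v/q|\le3/q^2$, then every arc of $\mathbb R/\mathbb Z$ of length $\ell$ contains $q\ell+O(1)$ of any $q$ consecutive terms of a progression of step $\alpha$.*
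2. *Let $m$ be a positive integer, $1\le Q\le\sqrt{2m}$ and $0<\eta\le1$. For all but $8\eta m$ integers $h\in[0,m]$, there is a reduced fraction $v/q$ with $\eta Q\le q\le Q$ and $|h/m-v/q|\le1/(qQ)$.*

**Proof :** In item 1, the terms are within $3/q$ of $q$ equally spaced points. In item 2, Dirichlet's theorem provides such a fraction with $1\le q\le Q$. A given $q$ serves at most $(q+1)(2m/(qQ)+1)\le4m/Q+2q$ values of $h$. We sum this over $q<\eta Q$. □

## 4 Conditions on the detection thresholds

### 4.1 Sufficient condition

We call the thresholds *$\kappa$-doubling* if $w(l)\le\kappa\,w(l')$ whenever $1/2\le l/l'\le2$.

**Theorem 1 (upper bound)** *Fix $\kappa$ and let $N$ be large enough. For every background model and all $\kappa$-doubling thresholds with $w(l)\le1/N$,*

$$FA(w)\le C\mu(w).$$

The proof rests on an estimate for one cell.

**Proposition 1** *Let $\Lambda=\ln(1/w)\ge C$. In any background model, a given cell contains a segment with $P(S)\le w$ with probability at most $C\Lambda^4w$.*

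**Proof :** If $D\le\Lambda^2$, the union bound suffices. Assume $D>\Lambda^2$.

The arcs which define alignment for the segments of the cell all lie in one arc of probability $p'=p+O(1/D)$. Replacing $p$ by $p'$ multiplies a binomial tail by at most $(p'/p)^D\le C$. So, after replacing $(p,w)$ by $(p',Cw)$, we may assume that all segments use the same arc. We then identify each segment with its set of pixels.

We use Haussler's packing lemma ([7]; see [11, Section 5.3] for this form). Suppose that a family of subsets of an $n$-point set has $O(k^4)$ traces on every $k$-point subset. Then, for $\Delta\le n$, a subfamily whose symmetric differences all have more than $\Delta$ elements has $O((n/\Delta)^4)$ members.

This applies to the cell, with $n=O(D)$. Indeed, the trace of $S$ on $k$ pixels is determined by two data, each with $O(k^2)$ possible values. The first is the position of $x_1,y_1$ among $k$ abscissas. The second is the position of the coefficients of $f_S$ in a planar arrangement of $2k$ lines.

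Let $\tau=\sqrt{\Lambda/D}$, and divide the lengths into *bands* of $\lceil\tau^{-2}\rceil$ consecutive integers. In a given band, let $x$ be the least value of $k(l)-pl$. By items 3 and 4 of Lemma 1, every $l'$ within $\tau^{-2}$ of the band satisfies

$$F_{l'}(x-y)\le Cw\,e^{C\tau|y|}\qquad\text{for all real }y. \tag{6}$$

For $j\ge0$, choose in each band a maximal family of segments whose symmetric differences exceed $n_j=2^{-j}\tau^{-2}$. We call it the net of level $j$. We stop as soon as $n_j<1$, when the net contains every segment of the band. Segments in non-adjacent bands differ by more than $\tau^{-2}$ pixels. Applying the packing lemma to the even and to the odd bands, we see that the nets of level $j$ have at most $C16^j\Lambda^4$ members in total.

Each member $S$ of level $j\ge1$ has a parent $S'$ of level $j-1$, in the same band, with $|S\triangle S'|\le n_{j-1}$. Let

$$E_j(S)=\{U_S\ge x-2^{-j/4}/\tau\}.$$

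If some segment has $P(S)\le w$, we follow its ancestors. Either $E_0$ holds for a member of level 0, or $E_j(S)\setminus E_{j-1}(S')$ holds for a member $S$ of some level $j\ge1$.

By (6), each event of the first kind has probability at most $Cw$. An event of the second kind implies $U_S-U_{S'}>c2^{-j/4}/\tau$. Let $\xi$ be the contribution of $S\setminus S'$ to $U_S$. The columns of $S\cap S'$ are distinct from those of $S\triangle S'$. Conditioning on the latter and using (6), we bound the probability of the event by

$$Cw\ \mathbb E\big[e^{C\tau|\xi|}\,;\ U_S-U_{S'}>c2^{-j/4}/\tau\big]\le Cw\exp(-c2^{j/2}).$$

The last step uses the inequalities of Cauchy–Schwarz and Hoeffding. Since $\sum_j16^j\exp(-c2^{j/2})$ converges, the proof is complete. □

**Proof of Theorem 1 :** Fix a scale $D<N$. Let $w_D$ be the largest threshold for lengths in $(D/2,D]$, and let $\Lambda=\ln(1/w_D)\ge\ln N$.

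If $D\le\Lambda^2$, then $l\le\lambda(l)^2$ for all these lengths. The union bound over the scale is then exactly their share of $\mu(w)$.

If $D>\Lambda^2$, Proposition 1 bounds the contribution of the scale by $CN^2\Lambda^4w_D$. For $D/8<l\le D/4$ we have $m(l)\ge cN^2D$. For these lengths we also have $\hat w(l)\asymp w_D$, by the doubling condition and item 4 of Lemma 1. Their share of $\mu(w)$ is therefore at least $cN^2\Lambda^4w_D$.

We conclude by summing over $D$. □

### 4.2 Necessary condition

The converse needs no regularity of the thresholds.

**Theorem 2 (lower bound)** *Let $N$ be large enough. For every background model and all thresholds with $w(l)\le1/N$,*

$$FA(w)\ge c\,\min(1,\mu(w)).$$

We first select a family of segments. We may assume $\mu(w)>0$. Let $\Lambda=\min_l\lambda(l)\ge\ln N$. The lengths with $\lambda(l)>10\Lambda$ contribute at most $N^4e^{-10\Lambda}$ to $\mu(w)$, while a minimizing length contributes at least $N^{-2}e^{-\Lambda}$. We discard the former and keep at least half of $\mu(w)$. The remaining lengths satisfy $l\ge c\Lambda$, because $\hat w(l)\ge p^l$. For them we set

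$$Q_l=\min(\Lambda,\sqrt l),\qquad g_l=\frac{Q_l^4}{l^2}\asymp\min\Big(1,\frac{\lambda(l)^4}{l^2}\Big).$$

We call $g_S=g_{l_S}$ the *weight* of $S$.

Let $\gamma>0$ be a small constant. Let $\mathcal S$ be the family of segments of the image, of a remaining length $l$, such that:

- $x_1$ is even and $y-x=(2(l-1),h)$, with $0\le h\le\gamma(l-1)$;
- $\alpha=h/(l-1)$ is within $1/(qQ_l)$ of a reduced fraction with denominator $q\in[\gamma Q_l/16,\,Q_l]$.

By Lemma 4, at least $\gamma(l-1)/2$ values of $h$ qualify. Each has at least $N(N-2l+2)/4$ positions, while $m(l)\le ClN(N-2l+2)$. So $\mathcal S$ contains at least $c\,m(l)$ segments of length $l$.

For a fixed direction, the alignment indicators along a column form a stationary 1-dependent sequence. Two neighbours therefore have correlation at most $1/2$, since alternating sums have nonnegative variance. Changing one direction by $O(\gamma)$ changes a correlation by $O(\gamma)$. We can thus fix $\gamma$ so that, for $S,T\in\mathcal S$,

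$$\rho_t\le3/4\quad\text{unless $S$ and $T$ have the same pixel in column $t$.} \tag{7}$$

**Lemma 5** *There is $\delta_0>0$ such that, for $S\in\mathcal S$ of length $l$ and $1/Q_l\le\delta\le\delta_0$, the segments $T\in\mathcal S$ with $\rho(S,T)\ge1-\delta$ have total weight at most $C(\delta Q_l)^4$.*

**Proof :** Let $\alpha$ and $q$ be the step and the denominator attached to $S$. Since $cQ_l\le q\le Q_l\le\sqrt l$, we have $\delta q\ge c$ and $\delta l\ge q$.

By (3) and (7), $S$ and $T$ have the same pixel in all but $C\delta l$ of their columns. In particular, the abscissas of their corresponding endpoints differ by $O(\delta l)$.

Let $\Delta$ be the maximum of $|f_T-f_S|$ over the horizontal range of $S$. On a quarter of this range, the affine function $f_T-f_S$ has constant sign and modulus at least $\Delta/2$. There, the two segments disagree whenever $f_S(t)$ falls, modulo 1, in a certain fixed arc of length $\min(1,\Delta/2)$.

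The values $f_S(t)$ form a progression of step $\alpha$, and the quarter contains at least $l/(8q)$ disjoint runs of $q$ columns. Lemma 4 gives

$$\frac l8\Big(\min(1,\Delta/2)-\frac Cq\Big)\le C\delta l .$$

If $\delta_0$ is small, this forces $\Delta\le C\delta$.

Each endpoint of $T$ is thus a lattice point at vertical distance $O(\delta)$ from the line of $S$, in a given range of $O(\delta l)$ columns. By Lemma 4 again, the number of such points is at most

$$C\Big(\frac{\delta l}q+1\Big)(\delta q+1)\le C\delta^2l .$$

So there are at most $C\delta^4l^2$ segments $T$. By (3) their lengths are comparable to $l$, so each has weight $O(Q_l^4/l^2)$. □

**Proof of Theorem 2 :** Let $A_S$ be the event that $S$ is meaningful, and let

$$Z=\sum_{S\in\mathcal S}g_S1_{A_S}.$$

Then $\mathbb EZ\ge c\mu(w)$. We apply (5) to the pairs which are not linked and (4) to the others. By symmetry,

$$\mathbb EZ^2\le C(\mathbb EZ)^2+C\sum_Sg_S\,\mathbb P[A_S]\sum_{T\text{ linked to }S}g_T\,e^{-c(1-\rho(S,T))\Lambda}.$$

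We claim that the inner sum is bounded. Let $l=l_S$. By Lemma 3, at most $C\Lambda^8l^2$ segments are linked to $S$, and each has weight at most $\Lambda^8/l^2$. Those with $1-\rho>\delta_0$ therefore contribute at most $C\Lambda^{16}e^{-c\delta_0\Lambda}\le C$.

We group the others according to the integer $j\ge1$ such that $j-1\le(1-\rho)Q_l<j$. By Lemma 5 and the inequality $\Lambda\ge Q_l$, they contribute at most $C\sum_jj^4e^{-c(j-1)}\le C$.

Hence $\mathbb EZ^2\le C(\mathbb EZ)^2+C\,\mathbb EZ$, and

$$FA(w)\ge\mathbb P[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge c\min(1,\mu(w)).\qquad\square$$

## 5 Asymptotics for uniform thresholds

### 5.1 The limiting constant

Let $\chi$ be a norm on $\mathbb R^n$ for which there exists a Gaussian field $Y$ with mean $-\chi(s)$ and covariance $\chi(s)+\chi(s')-\chi(s-s')$. Its *Pickands constant* is

$$\mathcal H(\chi)=\lim_{L\to\infty}L^{-n}\,\mathbb E\exp\Big(\max_{[0,L]^n}Y\Big).$$

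We denote by $H$ the Pickands constant of the planar norm

$$\chi_0(u,v)=\int_0^1|(1-t)u+tv|\,dt .$$

**Theorem 3 (exact asymptotics)** *Assume that the directions are independent. Fix $A>2$, and let $w=w_N$ be a threshold, the same for all lengths, with $N^{-A}\le w\le N^{-2}$. Set*

$$\nu=64\,H\,N^2\,\ln N\ \ln^4(1/w)\ w .$$

*Then $FA(w)\sim1-e^{-\nu}$ as $N\to\infty$. More generally, for fixed $0\le a<b\le1$, the probability that the image contains a meaningful segment with length in $[N^a,N^b]$ is equivalent to $1-e^{-(b-a)\nu}$. Moreover $1/8\le H\le1/4$.*

We use the following result, in which $\bar\Phi$ is the standard Gaussian tail. See [2, Theorem 2.1], or [9, Theorem 3.14] for this normalization.

**Proposition 2 (Mikhaleva–Piterbarg, Chan–Lai)** *Let $G$ be a continuous centered Gaussian field of unit variance on a domain of $\mathbb R^n$, with correlation $r(s,s')<1$ for $s\ne s'$. Suppose that $1-r(s,s+e)\sim\chi_s(e)$ as $e\to0$, locally uniformly in $s$, where the norms $\chi_s$ depend continuously on $s$. Then, for a compact Jordan measurable subset $B$ of positive volume,*

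$$\mathbb P\big[\max_BG>z\big]\sim z^{2n}\,\bar\Phi(z)\int_B\mathcal H(\chi_s)\,ds\qquad(z\to\infty).$$

It is classical that $\mathcal H(|\cdot|)=1$ on $\mathbb R$. By definition, $\mathcal H$ is multiplicative for sums of norms in separate variables. Applying Proposition 2 to the covariance $e^{-\chi(s-s')}$ shows that $\mathcal H(\chi\circ M)=|\det M|\,\mathcal H(\chi)$ for invertible linear maps $M$. Together with Slepian's lemma, it also shows that $\mathcal H$ is nondecreasing in $\chi$. The bounds on $H$ now follow from

$$\frac{|3u+v|+|u+3v|}8\le\chi_0(u,v)\le\frac{|u|+|v|}2 .$$

For $s\in\mathbb R^4$ with $\ell=s_2-s_1>0$, consider the parallelogram

$$\Pi_s=\{(t,y):\ s_1\le t\le s_2,\ \ |y-s_3-s_4t|\le1/2\}.$$

Let $G(s)=W(\Pi_s)/\sqrt\ell$, where $W$ is planar white noise, and let $r$ be the correlation of $G$. The area of $\Pi_s\cap\Pi_{s+e}$ is the integral of $(1-|e_3+e_4t|)_+$ over the common range of $t$. Hence

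$$1-r(s,s+e)=\frac{|e_1|+|e_2|}{2\ell}+\chi_0(e_3+e_4s_1,\ e_3+e_4s_2)+O(|e|^2).$$

The Pickands constant of this norm is $(2\ell)^{-2}\cdot\ell H=H/(4\ell)$.

From now on, $\Lambda=\ln(1/w)\asymp\ln N$, and $z$ is defined by $\bar\Phi(z)=w$. Thus $z^8\sim16\Lambda^4$. For small $\delta\ge0$, let $K_\delta$ be the set of points of $K$ at distance at least $\delta$ from its complement. Proposition 2 gives

$$\mathbb P\big[\sup_{K_\delta}G>z+O(1/\Lambda)\big]\sim\beta_\delta,\qquad\text{where}\quad\beta_\delta=4H\Lambda^4w\int_{K_\delta}\frac{ds}{s_2-s_1}. \tag{8}$$

In particular $\beta_0=4H\Lambda^4w\ln2$.

### 5.2 Good cells

Fix $\eta>0$. We call a cell of scale $D\in[N^\eta,N]$ *good* if $2i_3/D$ is within $1/(q\sqrt D)$ of a reduced fraction $v/q$ with $D^{1/4}\le q\le D^{1/2}$. By Lemma 4, this holds for all but a proportion $O(D^{-1/4})$ of the values of $i_3$.

Every slope $\sigma$ allowed in a good cell satisfies $|2\sigma-v/q|\le3/q^2$. In particular, $\sigma$ is at distance at least $c/\sqrt D$ from $\pm1$.

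**Lemma 6** *Consider a good cell.*

1. *Every point of $K$ is within $O(D^{-1/4})$ of the coordinates of a segment of the cell.*
2. *Let $S$ be in the cell, with coordinates $s$. Let $T$ be in the same class, with coordinates $s'$ (relative to this cell) in a fixed compact subset of $\{s_1<s_2\}$. Then $\rho(S,T)=r(s,s')+O(D^{-1/4})$.*
3. *For each $\delta>0$ there is $\delta'>0$ such that, for large $N$, one has $\rho(S,T)\le1-\delta'$ whenever $S$ is in the cell with coordinates in $K_\delta$ and $T$ is outside the cell.*

**Proof :** A point of $K$ describes a piece of a line. By Lemma 4, among $q$ consecutive columns near each end of this piece, there is one where the line passes within $O(1/q)$ of a lattice point. These two lattice points define a segment whose coordinates are within $O(1/q+q/D)$ of the given point. If we first move the point a distance $CD^{-1/4}$ into the interior of $K$, this segment belongs to the cell. This proves item 1.

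In a common column $t$, the pixels of $S$ and $T$ coincide exactly when $f_S(t)$ falls, modulo 1, in an arc of length $(1-|f_T(t)-f_S(t)|)_+$. Over a run of $q$ columns, the ends of this arc move by $O(q/D)=O(1/q)$. Applying Lemma 4 to each run, we find that the number of common pixels is

$$\frac D2\,\mathrm{area}(\Pi_s\cap\Pi_{s'})+O(D/q+q).$$

Each common pixel has $\rho_t=1-O(1/D)$, and the other indices have $\rho_t=0$. Since $l_S=D(s_2-s_1)/2+O(1)$, and likewise for $T$, item 2 follows.

For item 3, suppose that $\rho(S,T)>1-\delta'$. By (3), $S$ and $T$ share all but a proportion $2\delta'$ of their pixels, so their lines make an angle $O(1/D)$. Their orientations agree, since otherwise the alignment arcs would be disjoint and $\rho(S,T)$ would be negative. They have the same dominant coordinate, because the slope of $S$ is at distance at least $c/\sqrt D$ from $\pm1$. They have the same parity, because they share a pixel.

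So $T$ is in the class of $S$. The shared pixels also confine its coordinates $s'$ to a fixed compact subset of $\{s_1<s_2\}$. Item 2 gives $r(s,s')\ge1-2\delta'$. For small $\delta'$, compactness forces $|s-s'|<\delta$, and so $T$ is in the cell. □

In a good cell, let $\mathcal C_\delta$ be the set of segments with coordinates in $K_\delta$. By item 1, we can choose a *grid* $\mathcal G\subset\mathcal C_\delta$ of $O(\Lambda^{40})$ segments whose coordinates are $\Lambda^{-10}$-dense in $K_\delta$.

**Lemma 7** *Fix a small $\delta\ge0$. Uniformly over good cells, the probability that $\mathcal C_\delta$ contains a meaningful segment is equivalent to $\beta_\delta$. The same holds for $\mathcal G$.*

**Proof :** Let $Z_S=U_S/\sqrt{p(1-p)l_S}$. Cramér's moderate deviation theorem states that

$$\mathbb P[Z_S\ge t]=\bar\Phi(t)\big(1+O((1+t^3)/\sqrt{l_S})\big)\qquad\text{for }0\le t\le l_S^{1/6}.$$

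So $S$ is meaningful if $Z_S\ge z+1/\Lambda$, and is not meaningful if $Z_S\le z-1/\Lambda$.

Let $\Gamma$ be a centered Gaussian vector with the covariance of $(Z_S)_{S\in\mathcal G}$. Consider the five variables

$$\max_{\mathcal C_\delta}Z,\qquad\max_{\mathcal G}Z,\qquad\max_{\mathcal G}\Gamma,\qquad\max_{\mathcal G}G,\qquad\sup_{K_\delta}G .$$

We show that two consecutive ones can be coupled so as to differ by at most $1/\Lambda$, outside an event of probability $O(e^{-\Lambda^2})=o(w)$. The lemma then follows from (8). Recall that $D\ge N^\eta$ exceeds every fixed power of $\Lambda$.

*First pair.* Let $S\in\mathcal C_\delta$ and let $S'$ be the nearest member of the grid. By Lemma 6, $Z_S-Z_{S'}$ has variance $O(\Lambda^{-10})$. It is a sum of independent terms of size $O(D^{-1/2})$. By Bernstein's inequality, it exceeds $1/\Lambda$ with probability at most $e^{-c\Lambda^8}$. There are only $O(D^2)$ choices of $S$.

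*Second pair.* We use Zaitsev's theorem [15] in its coupling form. A sum of independent centered vectors of $\mathbb R^n$, each of norm at most $B$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $y$ with probability at most $Cn^3\exp(-cy/(n^3B))$. Here the summands are indexed by pixels, $n=|\mathcal G|$, $B=O(\sqrt{n/D})$ and $y=1/\Lambda$.

*Third pair.* By Lemma 6, the two covariance matrices $\Sigma$ and $\Sigma'$ differ by $O(nD^{-1/4})$ in operator norm. We realize the vectors as $\Sigma^{1/2}\zeta$ and $\Sigma'^{1/2}\zeta$, with the same standard Gaussian vector $\zeta$. Since $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$, they are within $1/\Lambda$ unless $|\zeta|>D^{1/10}$.

*Fourth pair.* The increments of $G$ over distances at most $\Lambda^{-10}$ have variance $O(\Lambda^{-10})$. By Dudley's entropy bound, their supremum has expectation $O(\Lambda^{-5}\sqrt{\ln\Lambda})$. By Gaussian concentration, it exceeds $1/\Lambda$ with probability at most $e^{-c\Lambda^8}$. □

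### 5.3 Proof of Theorem 3

Fix a small $\eta>0$ and let $M=\lfloor N^{1-\eta/2}\rfloor$. Place $\lfloor N/M\rfloor^2$ disjoint square tiles of side $M$ in the image. We *retain* a cell if it is good, its scale lies in $[N^{a+\eta},N^{b-\eta}]$, and all its segments lie in one tile.

For a given class, scale and tile, the indices $i_1,i_2,i_3$ take asymptotically $M/D$, $M$ and $2D$ values. There are eight classes, so each tile holds

$$L=(16+o(1))\,M^2\,(b-a-2\eta)\log_2N$$

retained cells. At most $(C\eta+o(1))N^2\ln N$ other cells contain a segment of the image with length in $[N^a,N^b]$. By Proposition 1, these produce a detection with probability at most $(C\eta+o(1))\nu$.

Let $\varphi$ be the probability that some retained cell of a given tile contains a meaningful segment. Lemma 7 with $\delta=0$ gives $\varphi\le(1+o(1))L\beta_0$. For $\delta>0$, Lemma 7 and Bonferroni's inequality give

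$$\varphi\ge(1+o(1))L\beta_\delta-\sum\mathbb P[S\text{ and }T\text{ are meaningful}],$$

where $S$ and $T$ range over the grids of distinct retained cells of the tile. By item 4 of Lemma 1, each of these segments is meaningful with probability between $cw$ and $w$, so Lemma 2 applies.

By (5), the pairs which are not linked contribute $O((L\Lambda^{40}w)^2)$. This is $o(L\beta_0)$, because $Lw=O(N^{-\eta}\ln N)$.

Now fix $S$. Lemma 3 leaves $\Lambda^{O(1)}$ possible values for the scale and for each index of a cell containing a segment linked to $S$. So only $\Lambda^{O(1)}$ grid members $T$ are linked to $S$. By (4) and item 3 of Lemma 6, each contributes at most $Cwe^{-c\delta'\Lambda}$. The linked pairs therefore also contribute $o(L\beta_0)$.

Since $\delta$ is arbitrary, $\varphi\sim L\beta_0$ uniformly over the tiles, and this quantity tends to 0. The tiles are independent. So some retained cell contains a meaningful segment with probability

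$$1-\exp\big(-(1+o(1))\lfloor N/M\rfloor^2L\beta_0\big)=1-\exp\big(-(1+o(1))(b-a-2\eta)\nu\big).$$

Along a subsequence where $\nu\to\infty$, this tends to 1, as required. Along a subsequence where $\nu$ is bounded, we add the contribution of the cells which were not retained and let $\eta\to0$. □

## 6 Application to the choice of thresholds

**Corollary 1 (short segments)** *Under the assumptions of Theorem 2, if $FA(w)\le\varepsilon$ and $\varepsilon$ is below a constant depending only on $p$, then*

$$\sum_{l\le\ln^2(1/w(l))}m(l)\,\hat w(l)\le C\varepsilon .$$

**Proof :** Theorem 2 gives $\mu(w)\le C\varepsilon$, and these lengths satisfy $l\le\lambda(l)^2$. □

For these lengths, the dependence between segments cannot improve (1) by more than a constant factor, once each threshold is replaced by its attained level.

**Corollary 2 (uniform thresholds)** *Fix $A$. In every background model, for large $N$ and a uniform threshold $w\in[N^{-A},1/N]$,*

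$$FA(w)\asymp\min(1,\ wN^2\ln^5N).$$

**Proof :** Let $\Lambda=\ln(1/w)\asymp\ln N$. We always have $m(l)\le CN^2l$ and $\hat w(l)\lambda(l)^4\le w\Lambda^4$. For $\sqrt N\le l\le N/4$, both estimates are sharp up to constants, by item 4 of Lemma 1. Hence $\mu(w)\asymp N^2w\Lambda^4\ln N$, and we apply Theorems 1 and 2. □

**Corollary 3 (limit law)** *For independent directions and every $t>0$,*

$$\mathbb P\big[N^2\ln^5N\cdot\min_SP(S)>t\big]\longrightarrow\exp(-2^{10}Ht),$$

*where the minimum is over the segments of the image. For the thresholds $\varepsilon/N^4$ of [4], with $\varepsilon$ fixed,*

$$FA(\varepsilon/N^4)\sim2^{14}H\,\varepsilon\,\frac{\ln^5N}{N^2}.$$

**Proof :** We apply Theorem 3, with $\ln(1/w)\sim2\ln N$ in the first case and $\ln(1/w)\sim4\ln N$ in the second. □

For independent directions and a fixed $0<\varepsilon<1$, the best uniform threshold with $FA(w)\le\varepsilon$ is therefore

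$$w\sim\frac{-\ln(1-\varepsilon)}{2^{10}H\,N^2\ln^5N}.$$

By (2), when $l/\ln N\to\infty$, it requires an excess of aligned points

$$k(l)-pl\sim\sqrt{4p(1-p)\,l\ln N},$$

against $\sqrt{8p(1-p)\,l\ln N}$ for the thresholds of [4]. A faint alignment of given density thus reaches the threshold at half the length. No uniform threshold with the same false alarm probability does better to first order.

**Remark :** With the thresholds of [4], the expected number of detections in noise is of order $\varepsilon$, while by Corollary 2 their probability is of order $\varepsilon\ln^5N/N^2$. False alarms therefore come in rare bursts, whose mean size is of order $N^2/\ln^5N$.

**Remark :** These results concern large images, and we have not made $c$ and $C$ explicit. For $N=512$ and $w=N^{-4}$, every length is below $\ln^2(1/w)\approx622$. The corrected count then equals the usual expectation, and we claim no gain at that size. The exponent 5 and the limiting constant are proved for the digitization of Section 2.1, and other sampling rules may change them.

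## References

[1] E. Arias-Castro, D. Donoho and X. Huo, "Near-optimal detection of geometric objects by fast multiscale methods", *IEEE Trans. Inform. Theory* 51, pp. 2402-2425, 2005.

[2] H.P. Chan and T.L. Lai, "Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices", *Annals of Probability* 34, pp. 80-121, 2006.

[3] A. Desolneux, L. Moisan and J.-M. Morel, "Meaningful alignments", *International Journal of Computer Vision* 40, pp. 7-23, 2000.

[4] A. Desolneux, L. Moisan and J.-M. Morel, "Maximal meaningful events and applications to image analysis", *Annals of Statistics* 31, pp. 1822-1851, 2003. Section numbers refer to the preprint.

[5] L. Dümbgen and V. Spokoiny, "Multiscale testing of qualitative hypotheses", *Annals of Statistics* 29, pp. 124-152, 2001.

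[6] R. Grompone von Gioi and J. Jakubowicz, "On computational Gestalt detection thresholds", *Journal of Physiology-Paris* 103, pp. 4-17, 2009.

[7] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension", *J. Combin. Theory Ser. A* 69, pp. 217-232, 1995.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *J. Amer. Statist. Assoc.* 58, pp. 13-30, 1963.

[9] Z. Kabluchko, "Extreme-value analysis of standardized Gaussian increments", arXiv:0706.1849.

[10] Z. Kabluchko, "Extremes of the standardized Gaussian noise", *Stochastic Processes and their Applications* 121, pp. 515-533, 2011.

[11] J. Matoušek, *Geometric Discrepancy*, Springer, 1999.

[12] J. Sharpnack and E. Arias-Castro, "Exact asymptotics for the scan statistic and fast alternatives", *Electronic Journal of Statistics* 10, 2016; arXiv:1409.7127.

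[13] D. Siegmund and E.S. Venkatraman, "Using the generalized likelihood ratio statistic for sequential detection of a change-point", *Annals of Statistics* 23, pp. 255-271, 1995.

[14] M. Talagrand, "Sharper bounds for Gaussian and empirical processes", *Annals of Probability* 22, pp. 28-76, 1994.

[15] A.Yu. Zaitsev, "On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions", *Probability Theory and Related Fields* 74, pp. 535-566, 1987.
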